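\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bN}{\overline{N}}

\begin{document}

\title{The number of distributions needed to realize worst-case law invariant risk measures, with application to robust portfolio optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When only the mean and covariance of asset returns are known, the worst-case value of a law invariant coherent risk measure is the expected loss plus a multiple of the standard deviation. The distribution that attains this value changes with the portfolio. We ask how many distributions must be fixed in advance so that every portfolio of $n$ assets incurs, under one of them, a fraction $\theta$ of its worst-case risk loading. Under a mild compactness assumption, one distribution suffices in every dimension whenever $\theta\le0.6363\ldots$, and this constant is sharp. Beyond a threshold that depends on the risk measure, the number grows exponentially in $n$. We determine the exact rate, which is governed by the concave envelope of the entropy power. It is explicit at every accuracy for Conditional Value-at-Risk (CVaR) with tail probability up to $0.27$. The rate distinguishes risk measures whose worst-case values coincide. For CVaR it diverges as $\theta\to1$, while for the proportional hazard measure with the same worst-case value, fewer than $2^n$ distributions reach any fixed accuracy when $n$ is large.
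\end{abstract}

\section{Introduction}

A worst-case risk measure reports the largest risk that is compatible with what is known about a loss. In the best understood case, the information consists of the mean $\mu$ and covariance $\Sigma$ of the returns of $n$ assets. El Ghaoui et al.\ (2003) \cite{EOO} solved this case for Value-at-Risk, and Chen et al.\ (2011) \cite{CHZ} solved it for Conditional Value-at-Risk (CVaR). Li (2018) \cite{Li} showed that for a general law invariant coherent risk measure the worst-case risk of a portfolio $x$ is
\begin{equation}\label{eq:li}
-\mu^\top x+\kappa\sqrt{x^\top\Sigma x},
\end{equation}
where the risk measure enters only through the number $\kappa$. Every such worst-case risk measure is therefore a worst-case CVaR, with tail probability $\epsilon'=1/(1+\kappa^2)$. We call the second term in \eqref{eq:li} the risk loading. The formula has since been extended to further moments \cite{CRV}, to non-convex distortions \cite{CLM,PWW}, and to ambiguity sets with additional structure \cite{BPV,GLWZ,NSFK}.

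In all of these works the worst-case distribution is chosen after the portfolio is known. A stress test proceeds in the opposite order: the models are fixed first, and all portfolios are evaluated under the same models. The same is true of robust optimization over finitely many distributions and their mixtures, as in Zhu and Fukushima (2009) \cite{ZF}. We therefore ask how many distributions with moments $(\mu,\Sigma)$ it takes to reproduce a fraction $\theta$ of the risk loading for all portfolios at once. To our knowledge this has not been studied. The nearest known answer concerns point scenarios. Formula \eqref{eq:li} is the largest loss over an ellipsoid, and ellipsoids are common scenario sets in stress testing \cite{FK,MS}. By the sphere covering theorems of Rogers (1963) \cite{Rogers} and Wyner (1967) \cite{Wyner}, it takes $(1-\theta^2)^{-n/2+o(n)}$ points of the ellipsoid to reach accuracy $\theta$.

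We find that distributions do exponentially better than points, and we determine by how much. Their least number is $\cN(\theta)^{-n/2+o(n)}$, where $\cN(\theta)$ is the value of a univariate problem involving the concave envelope of the entropy power. A single distribution is enough up to a threshold, and the threshold is never below $0.6363\ldots$. We solve the univariate problem in closed form for CVaR, and we describe its behavior as $\theta\to1$ for every spectral risk measure. Unlike \eqref{eq:li}, the answer depends on the shape of the risk spectrum, so the correspondence with CVaR found in \cite{Li} does not extend to this question.

Several ideas are borrowed. Sudakov (1978) \cite{Sudakov} showed that most one-dimensional marginals of a high-dimensional distribution with identity covariance are close to a normal scale mixture; see also \cite{DHV,DF,vW}. This phenomenon explains why there is a threshold, but the concentration bounds known for it do not give the exact exponent. We obtain the exponent by matching the entropic Brascamp--Lieb inequality \cite{Ball,CC} with a construction that uses typical sets and random covering, as in Shannon's source coding theorem.

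Section 2 contains the rate, the threshold and the closed forms, all for standardized returns. Section 3 applies them to robust portfolio optimization.

\section{Analytical Results}

Throughout, $U$ is uniform on $(0,1)$ and $G$ is standard normal. All random variables are square integrable, and we apply law invariant functionals to random variables and to their laws interchangeably. A random variable is \emph{standardized} if it has mean $0$ and variance $1$. A random vector is \emph{isotropic} if it has mean $0$ and identity covariance. A \emph{normal scale mixture} is the law of $SG$ with $S\ge0$ independent of $G$.

\begin{defn}[Risk measures \cite{Acerbi,Kusuoka}]
A spectrum is a non-decreasing probability density $\phi\in L^2[0,1]$. For a spectrum $\phi$ and a set $\Phi$ of spectra, let
\[
\rho_\phi(Z):=\int_0^1\phi(\alpha)F_Z^{-1}(\alpha)\,d\alpha,\qquad \rho_\Phi(Z):=\sup_{\phi\in\Phi}\rho_\phi(Z).
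\]
We write $\kappa_\phi:=\|\phi-1\|_2$ and $\kappa:=\sup_{\phi\in\Phi}\kappa_\phi$.
\end{defn}

Every real-valued law invariant coherent risk measure on $L^2$ of an atomless space is of the form $\rho_\Phi$ \cite{Shapiro}. The $(1-\epsilon)$-CVaR has the spectrum $\epsilon^{-1}\mathbf 1_{[1-\epsilon,1)}$. The result of \cite{Li} is that the supremum of $\rho_\Phi$ over standardized variables equals $\kappa$. For a single spectrum it is attained by
\[
\xi_\phi:=(\phi(U)-1)/\kappa_\phi .
\]

\begin{assumption}\label{as}
The set $\Phi$ is compact in $L^2[0,1]$, and $\kappa>0$.
\end{assumption}

Passing to the closure of $\Phi$ does not change $\rho_\Phi$. The assumption thus covers every non-constant spectrum. By Helly's selection theorem it also covers every $\Phi$ with $\kappa>0$ that is bounded in $L^q$ for some $q>2$. We use three standard facts.

\begin{itemize}
\item[(F1)] $\rho_\phi(Z)$ is the maximum of $\E[Z\phi(U)]$ over all couplings of $Z$ and $U$. Coupling within each component shows that $\rho_\phi$ of a mixture is at least the average of $\rho_\phi$ over the components.
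\item[(F2)] For $Z,Z'$ of mean zero, $|\rho_\Phi(Z)-\rho_\Phi(Z')|\le\kappa\|Z-Z'\|_2$, by the Cauchy--Schwarz inequality.
\item[(F3)] If $Z_i\to Z$ in distribution with bounded second moments, then $\rho_\Phi(Z_i)\to\rho_\Phi(Z)$. Indeed, the quantile functions converge weakly in $L^2$, and hence uniformly against the compact set $\Phi$.
\end{itemize}

We now define the quantities of interest. Let $\omega_n$ be the uniform probability on the unit sphere $S^{n-1}$, with $n\ge2$.

\begin{defn}
For an isotropic vector $L$ in $\R^n$ and $\theta\in(0,1)$, let
\[
A(L,\theta):=\{u\in S^{n-1}\;|\;\rho_\Phi(u^\top L)\ge\theta\kappa\}.
\]
Let $V_n(\theta):=\sup_L\omega_n(A(L,\theta))$. Let $M_n(\theta)$ be the least number of isotropic vectors $L_1,L_2,\ldots$ such that the sets $A(L_j,\theta)$ cover $S^{n-1}$.
\end{defn}

Thus $V_n$ is the largest fraction of portfolios for which one distribution is nearly the worst case, and $M_n$ is the number of distributions needed for all portfolios. Both will be expressed through the following functional.

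\begin{defn}
Let $h$ denote differential entropy, with $h=-\infty$ for laws without a density. The entropy power is $N:=e^{2h}/(2\pi e)$. Its concave envelope is
\[
\bN(P):=\sup\Big\{\sum_j w_jN(P_j)\;\Big|\;P=\sum_j w_jP_j\text{ is a finite mixture}\Big\}.
\]
For $\theta\in(0,1)$, let
\begin{equation}\label{eq:N}
\cN_\Phi(\theta):=\sup\{\bN(Z)\;|\;Z\text{ standardized},\ \rho_\Phi(Z)\ge\theta\kappa\}.
\end{equation}
We write $\cN_\phi$ when $\Phi=\{\phi\}$, and $\cN_\epsilon$ for the $(1-\epsilon)$-CVaR.
\end{defn}

The variance dominates $N$, with equality only for normal laws and point masses. It follows that $N\le\bN\le\mathrm{Var}$. Also $\bN(aZ+b)=a^2\bN(Z)$, and $\bN$ is concave under finite mixtures. The function $\cN_\Phi$ is non-increasing with values in $(0,1]$. For positivity, take $Z=\theta\xi_\phi+\sqrt{1-\theta^2}\,G$, where $\kappa_\phi=\kappa$ and $G$ is independent of $\xi_\phi$. For a single spectrum, (F1) shows that $\cN_\phi$ is concave, and hence continuous on $(0,1)$.

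We prepare the main theorem with three lemmas. Write $m_2(P)$ for the second moment of $P$.

\begin{lem}\label{lem:env}
\begin{itemize}
\item[(a)] For any mixture $P=\int P_s\,\pi(ds)$, we have $\int N(P_s)\,\pi(ds)\le\bN(P)$.
\item[(b)] Let $W\ge0$ satisfy $\int e^{-W(z)/2s^2}dz\le\Lambda\sqrt{2\pi}\,s$ for all $s>0$. Then $\bN(Z)\le\Lambda^2\,\E[W(Z)]$ for every $Z$.
\item[(c)] Let $P_i\to P$ weakly, with $m_2(P_i)=1$. Then
\[
m_2(P)-\bN(P)\le\liminf_i\,(1-\bN(P_i)).
\]
If $\bN(P_i)\to1$, then $P$ is a normal scale mixture.
\end{itemize}
\end{lem}

\begin{proof}
We have $h(Q)=\log2+\int|z|\,dQ-D(Q\|\lambda)$, where $\lambda$ is the standard Laplace law and $D$ is relative entropy. Hence $h$ is concave, and it is weakly upper semicontinuous on each set $\{m_2\le K\}$.

(a) Fix $\delta>0$ and an integer $J$. Group the components by the value $j$ of $\min\{\lfloor N(P_s)/\delta\rfloor,J\}$. By concavity of $h$, the mixture of group $j$ has entropy power at least $j\delta$. Let $J\to\infty$ and then $\delta\to0$.

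(b) Gibbs' inequality gives $h(Q)\le(2s^2)^{-1}\int W\,dQ+\log(\Lambda\sqrt{2\pi}\,s)$. Minimizing over $s$ yields $N(Q)\le\Lambda^2\int W\,dQ$. The right-hand side is linear in $Q$, so it also bounds $\bN$.

(c) Let $\mathcal S$ be the closed set of pairs $(Q,v)$ with $m_2(Q)\le v$. Its subsets $\{v\le K\}$ are compact, and $v-N(Q)$ is non-negative and lower semicontinuous on $\mathcal S$. A decomposition of $P_i$ that is optimal up to $1/i$ defines a probability measure $\pi_i$ on the pairs $(Q,m_2(Q))$, with $\int v\,d\pi_i=1$. These measures are tight. Along a subsequence that realizes the lower limit, they converge to some $\pi$. Then $P=\int Q\,d\pi$, and
\[
\int(m_2(Q)-N(Q))\,d\pi\le\int(v-N(Q))\,d\pi\le\liminf_i\,(1-\bN(P_i)).
\]
The first claim follows from (a). If the right-hand side is zero, then $\pi$-almost every $Q$ is a centered normal law, possibly degenerate.
\end{proof}

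The next lemma rests on the entropic form of the geometric Brascamp--Lieb inequality \cite{Ball,CC}. Let $u_l$ be finitely many unit vectors and let $c_l>0$ satisfy $\sum_lc_lu_lu_l^\top=I_n$. Then every square integrable $X$ in $\R^n$ with finite entropy satisfies
\begin{equation}\label{eq:BL}
h(X)\le\sum_lc_l\,h(u_l^\top X).
\end{equation}

\begin{lem}\label{lem:BL}
Let $L$ be isotropic in $\R^n$, and let $B\subseteq S^{n-1}$ have positive measure. Let $X$ be independent of $L$ and distributed as a standard normal vector conditioned on $X/|X|\in B$. Then $Z:=X^\top L/\sqrt n$ is standardized, and
\[
\bN(Z)\ge\omega_n(B)^{2/n}.
\]
\end{lem}

\begin{proof}
The conditioning does not change the law of $|X|$. Hence $\E|X|^2=n$, the variable $Z$ is standardized, and $h(X)=\frac n2\log(2\pi e)+\log\omega_n(B)$.

Let $f(\ell):=N(\ell^\top X)$, which is at most $n|\ell|^2$. Conditioning on $L$ and applying Lemma \ref{lem:env}(a) gives $\bN(Z)\ge\E[f(L)]/n$. The mean of an integrable random vector lies in the convex hull of its range \cite{Richter}. Applied to $(LL^\top,f(L))$, this gives finitely many points $\ell_l\neq0$ and weights $w_l>0$ with
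\[
\sum_lw_l\ell_l\ell_l^\top=I_n,\qquad\sum_lw_lf(\ell_l)=\E[f(L)].
\]
Put $u_l=\ell_l/|\ell_l|$ and $c_l=w_l|\ell_l|^2$, so that $\sum_lc_l=n$. The arithmetic-geometric mean inequality and \eqref{eq:BL} give
\[
\bN(Z)\ge\sum_l\frac{c_l}nN(u_l^\top X)\ge\frac1{2\pi e}\exp\Big(\frac2n\sum_lc_lh(u_l^\top X)\Big)\ge\frac{e^{2h(X)/n}}{2\pi e}=\omega_n(B)^{2/n}.\qedhere
\]
\end{proof}

The third lemma shows that this bound is asymptotically attained. It uses distributions with $n+1$ atoms, the fewest that an isotropic law can have.

\begin{lem}\label{lem:simplex}
Let $Z$ be standardized with $\rho_\Phi(Z)>\theta\kappa$, and let $\nu_0<\bN(Z)$. For all large $n$ there is an isotropic $L$ in $\R^n$ with $n+1$ atoms such that $\omega_n(A(L,\theta))^{2/n}\ge\nu_0$.
\end{lem}

\begin{proof}
Write the law of $Z$ as a finite mixture $\sum_jw_jP_j$ with $w_j>0$ and $\nu:=\sum_jw_jN(P_j)>\nu_0$. We may assume that every $N(P_j)$ is positive. Otherwise replace $Z$ by $\sqrt{1-\eta}\,Z+\sqrt\eta\,G$, with $G$ independent and $\eta$ small. Each component then has entropy power at least $\max\{(1-\eta)N(P_j),\eta\}$, and $\rho_\Phi(Z)>\theta\kappa$ persists by (F2). Let $f_j$ be the density of $P_j$, and let $a_j:=w_jN(P_j)/\nu$.

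Split $\{1,\ldots,n+1\}$ into blocks of sizes $n_j$ with $n_j/n\to a_j$, and put $p_i:=w_j/n_j$ for $i$ in block $j$. The vector $m:=(\sqrt{p_i})_i\in\R^{n+1}$ has unit length. Let $\Pi$ be the orthogonal projection onto $m^\perp$, and identify $m^\perp$ with $\R^n$. Define
\[
L:=e_i/\sqrt{p_i}-m\quad\text{with probability }p_i .
\]
Then $L$ lies in $m^\perp$, has mean zero, and has covariance $I-mm^\top$. It is therefore isotropic in $m^\perp$.

To estimate $A(L,\theta)$, draw independent $Y_i$ with law $P_j$ for $i$ in block $j$. Let $X:=(\sqrt{p_i}\,Y_i)_i$ and $\bar Y:=\sum_ip_iY_i$. Given $X$, the variable $(\Pi X)^\top L$ takes the value $Y_i-\bar Y$ with probability $p_i$. We apply the law of large numbers in each block. The measure $\sum_ip_i\delta_{Y_i}$ converges weakly to the law of $Z$, while $\bar Y\to0$ and $|X|^2=\sum_ip_iY_i^2\to1$, all in probability. In particular $|\Pi X|\to1$. By (F3), the probability that $\Pi X/|\Pi X|\in A(L,\theta)$ tends to one.

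Let $f$ be the density of $X$, so that $f(X)=\prod_if_{j(i)}(Y_i)/\sqrt{p_i}$. Again by the law of large numbers,
\[
-\frac1n\log f(X)+\frac12\log n\;\longrightarrow\;\sum_ja_j\Big(h(P_j)+\frac12\log\frac{w_j}{a_j}\Big)=\frac12\log(2\pi e\nu)
\]
in probability. Fix $\eta\in(0,1)$, and let $T$ be the set of $x\in\R^{n+1}$ with $\Pi x\ne0$ and
\[
|x|\le1+\eta,\qquad\Pi x/|\Pi x|\in A(L,\theta),\qquad f(x)\le\big(2\pi e\nu(1-\eta)/n\big)^{-n/2}.
\]
For large $n$ we have $\mathbb P(X\in T)\ge1/2$, and the third condition bounds the volume of $T$ from below. The first two conditions bound it from above, because the unit ball of $\R^n$ has volume at most $(2\pi e/n)^{n/2}$. Together,
\[
\tfrac12\big(2\pi e\nu(1-\eta)/n\big)^{n/2}\le\mathrm{vol}(T)\le2(1+\eta)^{n+1}(2\pi e/n)^{n/2}\,\omega_n(A(L,\theta)).
\]
The claim follows on choosing $\eta$ with $\nu(1-\eta)/(1+\eta)^2>\nu_0$.
\end{proof}

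We can now prove the main result.

\begin{thm}\label{thm:rate}
Given Assumption \ref{as}, all limit points of $V_n(\theta)^{2/n}$ and of $M_n(\theta)^{-2/n}$ lie between the one-sided limits $\cN_\Phi(\theta+)$ and $\cN_\Phi(\theta-)$. This remains true if only distributions with $n+1$ atoms are admitted. In particular, for a spectral risk measure and every $\theta\in(0,1)$,
\[
\lim_{n\to\infty}M_n(\theta)^{1/n}=\lim_{n\to\infty}V_n(\theta)^{-1/n}=\cN_\phi(\theta)^{-1/2}.
\]
In that case we also have $M_n(\theta)\ge1/V_n(\theta)\ge\cN_\phi(\theta\sqrt{1-1/n})^{-n/2}$ for every $n\ge2$.
\end{thm}

\begin{proof}
Clearly $1/M_n\le V_n$. It therefore suffices to bound $V_n$ and $M_n$ from above.

We begin with $V_n$. Fix $\delta\in(0,\theta)$ and a $\delta\kappa$-net $\phi_1,\ldots,\phi_K$ of $\Phi$ in $L^2$. For an isotropic $L$, the set $A(L,\theta)$ is covered by the sets
\[
B_k:=\{u\in S^{n-1}\;|\;\rho_{\phi_k}(u^\top L)\ge(\theta-\delta)\kappa\}.
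\]
Some $B_k$ has measure at least $\omega_n(A(L,\theta))/K$, and we may assume this is positive. Let $X$ and $Z$ be as in Lemma \ref{lem:BL} with $B=B_k$. The Gaussian Poincar\'e inequality gives $\mathrm{Var}|X|\le1$, so $\E|X|\ge\sqrt{n-1}$. Conditioning on $X$ and using (F1), we get
\[
\rho_\Phi(Z)\ge\rho_{\phi_k}(Z)\ge(\theta-\delta)\kappa\,\E|X|/\sqrt n\ge(\theta-\delta)\kappa\sqrt{1-1/n}.
\]
Lemma \ref{lem:BL} now gives
\[
V_n(\theta)\le K\,\cN_\Phi\big((\theta-\delta)\sqrt{1-1/n}\big)^{n/2}.
\]
Since $K$ does not depend on $n$, it follows that $\limsup V_n(\theta)^{2/n}\le\cN_\Phi(\theta-)$. For a single spectrum we may take $K=1$ and $\delta=0$, which gives the last claim.

For $M_n$, fix $\delta>0$ with $\theta+2\delta<1$, and fix $0<\nu_0<\cN_\Phi(\theta+2\delta)$. For large $n$, Lemma \ref{lem:simplex} provides $L$ with $\omega_n(A(L,\theta+\delta))\ge\nu_0^{n/2}$. Take a $\delta$-net of $S^{n-1}$ with at most $(3/\delta)^n$ points, and let $O_1,\ldots,O_M$ be independent uniform rotations. The probability that some point of the net lies outside all the sets $A(O_jL,\theta+\delta)$ is at most
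\[
(3/\delta)^n\exp(-M\nu_0^{n/2}).
\]
This is less than one once $M>n\log(3/\delta)\,\nu_0^{-n/2}$. By (F2), the map $u\mapsto\rho_\Phi(u^\top O_jL)$ is $\kappa$-Lipschitz. Hence, if the net is covered, the sets $A(O_jL,\theta)$ cover the sphere. Thus $\liminf M_n(\theta)^{-2/n}\ge\nu_0$. Let $\nu_0\uparrow\cN_\Phi(\theta+2\delta)$ and then $\delta\downarrow0$.
\end{proof}

We next ask when the rate vanishes. Define
\[
\theta^*:=\sup\{\rho_\Phi(SG)/\kappa\;|\;S\ge0\text{ independent of }G,\ \E S^2=1\}.
\]
Let $g$ be the standard normal density, and let $\Psi(t):=\mathbb P(G>t)$ and $H:=g/\Psi$. We have $H(t)>\max\{t,0\}$ and $H'(t)=H(t)(H(t)-t)$. Sampford (1953) \cite{Sampford} proved that $0<H'<1$ and $H''>0$. The logarithmic derivative of $g/\sqrt\Psi$ is $H(t)/2-t$, which is decreasing. Hence $g/\sqrt\Psi$ is maximized at the unique root $t_0=0.6120\ldots$ of $H(t)=2t$. We put
\[
\epsilon_0:=\Psi(t_0)=0.2702\ldots,\qquad c_0:=g(t_0)/\sqrt{\epsilon_0}=0.6363\ldots .
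\]
The same maximization underlies the 27 percent rule of Kelley (1939) \cite{Kelley} in test theory.

\begin{thm}\label{thm:one}
Given Assumption \ref{as}, the following hold.
\begin{itemize}
\item[(a)] If $\theta\le\theta^*$, then $M_n(\theta)=1$ for every $n$. If $\theta>\theta^*$, then $\liminf M_n(\theta)^{1/n}>1$.
\item[(b)] CVaR has the largest rates: $\cN_\Phi(\theta)\ge\inf_{0<\epsilon<1}\cN_\epsilon(\theta)$ for every $\theta$.
\item[(c)] We have $c_0\le\theta^*<1$. For the $(1-\epsilon)$-CVaR with $\epsilon\le\epsilon_0$ we have $\theta^*=c_0/\sqrt{1-\epsilon}$, so the constant $c_0$ cannot be improved.
\end{itemize}
\end{thm}

\begin{proof}
(a) Suppose that $Z_i$ are standardized, with $\bN(Z_i)\to1$ and $\liminf\rho_\Phi(Z_i)\ge\theta\kappa>0$. By Lemma \ref{lem:env}(c) and (F3), a subsequence converges to a normal scale mixture with variance at most one and risk at least $\theta\kappa$. Scaling it to variance one does not lower its risk.

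Standardized normal scale mixtures have $\bN=1$ by Lemma \ref{lem:env}(a), and $\theta^*\ge\rho_\Phi(G)/\kappa>0$. The preceding argument therefore shows that the supremum defining $\theta^*$ is attained, say by $S$. It also shows that
\begin{equation}\label{eq:iff}
\cN_\Phi(\theta)=1\iff\theta\le\theta^*.
\end{equation}
Let $L$ be $S$ times an independent standard normal vector. Then $A(L,\theta)=S^{n-1}$ for $\theta\le\theta^*$. For $\theta>\theta^*$ we have $\cN_\Phi(\theta-)<1$, and Theorem \ref{thm:rate} applies.

(b) Choose $\phi\in\Phi$ with $\kappa_\phi=\kappa$. Then $\cN_\Phi\ge\cN_\phi$. Approximate $\phi$ in $L^2$ by a spectrum $\psi$ with finitely many values. A centered law with finite support is a finite mixture of centered two-point laws and the point mass at zero. The standardized two-point laws are exactly the worst-case laws $\xi_\epsilon$ of CVaR. Thus the law of $\xi_\psi$ is a mixture, with weights $w_j$, of the laws of $\tau_j\xi_{\epsilon_j}$, where $\tau_j\ge0$ and $\sum_jw_j\tau_j^2=1$.

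Let $\nu<\inf_\epsilon\cN_\epsilon(\theta)$. By (F1), there are standardized $Z_j$, coupled with $\xi_{\epsilon_j}$, such that $\E[Z_j\xi_{\epsilon_j}]\ge\theta$ and $\bN(Z_j)\ge\nu$. The mixture $Z$ of the variables $\tau_jZ_j$ is standardized. It satisfies $\bN(Z)\ge\nu$ and $\E[Z\xi_\psi]\ge\theta$. Therefore $\rho_\phi(Z)\ge\kappa(\theta-\|\xi_\phi-\xi_\psi\|_2)$. Let $\psi\to\phi$ and use the continuity of $\cN_\phi$.

(c) Suppose that $\theta^*=1$. Equality in the Cauchy--Schwarz inequality would make the quantile function of the optimal $SG$ equal to $(\phi-1)/\kappa$ for some $\phi\in\Phi$. This function is bounded below and $SG$ is not. Hence $\theta^*<1$.

Now consider the $(1-\epsilon)$-CVaR, for which $\kappa=\sqrt{(1-\epsilon)/\epsilon}$. An event $E$ of probability $\Psi(t)$ satisfies $\E[G\mathbf 1_E]\le g(t)\le c_0\sqrt{\mathbb P(E)}$. Applying this conditionally on $S$, and then the Cauchy--Schwarz inequality, gives $\E[SG\mathbf 1_E]\le c_0\sqrt{\mathbb P(E)}$. Hence $\theta^*\le c_0/\sqrt{1-\epsilon}$. If $\epsilon\le\epsilon_0$, equality holds when $S=\sqrt{\epsilon_0/\epsilon}$ with probability $\epsilon/\epsilon_0$ and $S=0$ otherwise.

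If $\epsilon=\Psi(t)\in[\epsilon_0,1/2]$, the choice $S=1$ gives
\[
\theta^*\ge\frac{g(t)}{\sqrt{\epsilon(1-\epsilon)}}\ge2g(t_0)=2c_0\sqrt{\epsilon_0}>c_0 .
\]
The thresholds for $\epsilon$ and $1-\epsilon$ agree, because $\xi_{1-\epsilon}$ has the law of $-\xi_\epsilon$. So $\cN_\epsilon(c_0)=1$ for all $\epsilon$, by \eqref{eq:iff}. Part (b) gives $\cN_\Phi(c_0)=1$, and \eqref{eq:iff} gives $\theta^*\ge c_0$.
\end{proof}

Above the threshold, the problem \eqref{eq:N} for CVaR can be solved in closed form.

\begin{thm}\label{thm:cvar}
Let $0<\epsilon\le\epsilon_0$. For $y\le t_0$, define
\begin{gather*}
a:=H(y)-y,\qquad b:=a-y,\qquad d:=2a-\epsilon b,\\
\Lambda:=1-\Psi(a)+\frac{g(a)}{H(y)},\qquad r:=\frac{g(a)}{\Lambda H(y)} .
\end{gather*}
Then
\[
\cN_\epsilon(\theta)=\frac{\Lambda^2}{1+rbd}\qquad\text{at}\qquad\theta=\sqrt{\frac{rd^2}{(1-\epsilon)(1+rbd)}}\,,
\]
and every $\theta\in[\theta^*,1)$ arises in this way.
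\end{thm}

\begin{proof}
We construct a law and a function $W$ for which Lemma \ref{lem:env}(b) is tight. Note that $a>0$, that $b=H(y)-2y\ge0$, and that $a+y=H(y)>0$. Let
\[
W(z):=z^2-2b(z-a)^+ .
\]
For $z>a$ this equals $(z-b)^2+a^2-y^2$, so $W\ge0$. For $\tau>0$,
\[
\frac\tau{\sqrt{2\pi}}\int e^{-\tau^2W(z)/2}\,dz=1-\Psi(\tau a)+\frac{g(\tau a)}{H(\tau y)} .
\]
The derivative of this expression in $\tau$ is $b\,g(\tau a)\,[1-\tau H(y)/H(\tau y)]$. Since $tH'(t)<H(t)$ for all $t$, the ratio $\tau/H(\tau y)$ increases with $\tau$. The expression is therefore largest at $\tau=1$, where it equals $\Lambda$. So Lemma \ref{lem:env}(b) applies to $W$ with this $\Lambda$.

Let $Y$ have density $e^{-W/2}/(\Lambda\sqrt{2\pi})$. Then $\mathbb P(Y>a)=r$ and $\E[Y\,|\,Y>a]=b+H(y)=2a$. Integration by parts gives $\E[W'(Y)]=0$ and $\E[YW'(Y)]=2$, that is,
\[
\E Y=br,\qquad\E Y^2=1+2abr .
\]
Consequently $\E[W(Y)]=1$ and $N(Y)=\Lambda^2$.

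We claim that $r\ge\epsilon_0$. We have $1/r-1=H(y)/H(-a)$. Using $H'(y)=aH(y)<1$ and $H(-a)\le H(y)$, we find
\begin{align*}
\frac{d}{dy}\log\frac{H(y)}{H(-a)}&=a^2H(y)-H(-a)\,(1-aH(y))\\
&\ge H(y)\,(a^2+aH(y)-1)=H''(y)>0 .
\end{align*}
So $r$ is smallest at $y=t_0$, where $a=t_0$, $\Lambda=1$ and $r=\epsilon_0$.

We may thus let $Z$ equal $Y$ with probability $w:=\epsilon/r\le1$, and $0$ otherwise. Then $\mathbb P(Z>a)=\epsilon$, and the CVaR of $Z$ is $2a$. Moreover,
\[
\E Z=\epsilon b,\qquad\mathrm{Var}(Z)=w(1+rbd),\qquad\bN(Z)\ge w\Lambda^2 .
\]
After standardization, the CVaR of $Z$ is $d/\sqrt{w(1+rbd)}$. This equals $\theta\kappa$ for the stated $\theta$.

Let $Z'$ have the same mean and variance as $Z$, and CVaR at least $2a$. Since its CVaR is at most $a+\E(Z'-a)^+/\epsilon$, we have $\E(Z'-a)^+\ge\epsilon a=\E(Z-a)^+$. Lemma \ref{lem:env}(b) gives
\[
\bN(Z')\le\Lambda^2\E[W(Z')]\le\Lambda^2\E[W(Z)]=w\Lambda^2 .
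\]
Hence the standardized $Z$ is optimal in \eqref{eq:N}, and dividing by its variance gives the formula.

Finally, $\theta$ is continuous in $y$ and equals $c_0/\sqrt{1-\epsilon}=\theta^*$ at $y=t_0$. As $y\to-\infty$ we have $a\to\infty$, $b/a\to2$ and $r\ge\epsilon_0$, so $\theta\to1$.
\end{proof}

For a general spectrum we can describe what happens at high accuracy. Let $p$ be the density of the absolutely continuous part of the law of $\xi_\phi$. With $|\cdot|$ denoting Lebesgue measure, put
\[
v(p):=\frac1{12}\int_0^\infty|\{p>t\}|^3\,dt .
\]

\begin{thm}\label{thm:high}
For any non-constant spectrum $\phi$,
\begin{equation}\label{eq:sand}
\frac6{\pi e}\,v(p)\;\le\;\lim_{\theta\uparrow1}\cN_\phi(\theta)=\bN(\xi_\phi)\;\le\;v(p).
\end{equation}
Hence the rate stays bounded as $\theta\uparrow1$ if and only if the law of $\phi(U)$ has a non-zero absolutely continuous part. Moreover:
\begin{itemize}
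\item[(a)] If $\phi$ is convex, then $v(p)=\frac14\big(1+(1-\phi(0+))^2/\kappa_\phi^2\big)$.
\item[(b)] For the Gini spectrum $\phi(\alpha)=2\alpha$, the limit is $6/(\pi e)$. For the proportional hazard spectrum $\phi(\alpha)=\gamma(1-\alpha)^{\gamma-1}$ with $1/2<\gamma<1$ \cite{Wang}, it is $\gamma/2$. These attain the lower and the upper bound in \eqref{eq:sand}, respectively.
\item[(c)] If $\phi(U)$ takes exactly $m$ values, then $\cN_\phi(\theta)\le m^2(1-\theta^2)$, and the ratio of the two sides tends to $1$ as $\theta\uparrow1$.
\end{itemize}
\end{thm}

\begin{proof}
Write $\xi=\xi_\phi$. It is feasible in \eqref{eq:N} for every $\theta$. Conversely, the quantile function of any feasible $Z$ is within $\sqrt{2(1-\theta)}$ of that of $\xi$ in $L^2$. By Lemma \ref{lem:env}(c), the limit is $\bN(\xi)$.

The density $p$ is a mixture of the uniform laws on the sets $\{p>t\}$, with weights $|\{p>t\}|\,dt$. Their entropy powers are $|\{p>t\}|^2/(2\pi e)$. Lemma \ref{lem:env}(a) gives the lower bound.

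For the upper bound, let $q^*$ be the symmetric decreasing rearrangement of an integrable $q\ge0$. Then
\begin{equation}\label{eq:v}
v(q)=\int z^2q^*(z)\,dz=\frac12\int_0^\infty s\,\Big(\inf_{|E|\le s}\int_{\R\setminus E}q\Big)\,ds .
\end{equation}
The first expression shows that $N(q)=N(q^*)\le v(q)$ for a probability density $q$. The second shows that $v$ is monotone, positively homogeneous and superadditive. In a decomposition of the law of $\xi$, the components with $N>0$ have densities $q_j$ with $\sum_jw_jq_j\le p$. Hence $\sum_jw_jN(q_j)\le v(p)$.

(a) Let $D:=(\phi(U)-\phi(0+))/\kappa_\phi$, which is a translate of $\xi$. Apart from a possible atom at $0$, it has a non-increasing density on $(0,\infty)$. The infimum in \eqref{eq:v} is then $\mathbb P(D>s)$, so $v(p)=\E D^2/4$.

(b) For the Gini spectrum, $\xi$ is uniform on an interval of length $\sqrt{12}$, and $v(p)=1$. No law on this interval has larger entropy, so $\bN(\xi)=N(\xi)=6/(\pi e)$.

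For the proportional hazard spectrum, $\kappa_\phi^2=(1-\gamma)^2/(2\gamma-1)$, so (a) gives $v(p)=\gamma/2$. The variable $D$ has a Lomax law, which is a scale mixture of exponential laws. An exponential law is a scale mixture of half-normal laws \cite{AM}. Hence $D$ has the law of $S|G|$ for some $S$ independent of $G$. Since $N(s|G|)=s^2/4$, Lemma \ref{lem:env}(a) gives $\bN(\xi)\ge\E D^2/4=v(p)$.

(c) Let $z_1,\ldots,z_m$ be the values of $\xi$. Let $Z$ be standardized and coupled with $\xi$ so that $t:=\E[Z\xi]\ge\theta$. Lemma \ref{lem:env}(b) applies to $W(z)=\min_k(z-tz_k)^2$ with $\Lambda=m$. It gives
\[
\bN(Z)\le m^2\,\E(Z-t\xi)^2=m^2(1-t^2)\le m^2(1-\theta^2).
\]
For the converse, choose an event $E$ of some probability $w>0$, conditionally on which $\xi$ is uniform on its $m$ values. Let $Z:=\theta\xi+s\mathbf 1_EG$, where $G$ is independent of $(\xi,\mathbf 1_E)$ and $ws^2=1-\theta^2$. Then $Z$ is feasible in \eqref{eq:N}. Conditionally on $E$, its entropy is $h(sG)+I$, where $I$ is the conditional mutual information between $\xi$ and $Z$. As $\theta\uparrow1$ we have $s\to0$, so $I\to\log m$. Thus $\bN(Z)\ge ws^2e^{2I}=(m^2-o(1))(1-\theta^2)$.
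\end{proof}

By part (a), every non-constant convex spectrum has $\bN(\xi_\phi)\ge3/(2\pi e)$. So $2.39^n$ distributions reach any fixed accuracy when $n$ is large. Step spectra behave quite differently, as the following comparison shows.

\begin{cor}\label{cor:split}
Let $\epsilon'\in(0,1)$ and $\gamma:=1/(1+\sqrt{1-\epsilon'})$. The $(1-\epsilon')$-CVaR and the proportional hazard measure with parameter $\gamma$ have the same worst-case value. For every $\theta\in(0,1)$, however,
\begin{align*}
\lim_nM_n(\theta)^{1/n}&\ge\frac1{2\sqrt{1-\theta^2}}&&\text{for CVaR},\\
\lim_nM_n(\theta)^{1/n}&\le\sqrt{2+2\sqrt{1-\epsilon'}}<2&&\text{for the proportional hazard measure}.
\end{align*}
\end{cor}

\begin{proof}
The proportional hazard spectrum has $\int_0^1\phi^2=\gamma^2/(2\gamma-1)=1/\epsilon'$, so the two values of $\kappa$ agree. Now combine Theorem \ref{thm:rate} with parts (b) and (c) of Theorem \ref{thm:high}.
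\end{proof}

\section{Robust Portfolio Optimization}

Let the returns $R\in\R^n$ have mean $\mu$ and positive definite covariance $\Sigma$. Write $\sigma(x):=\sqrt{x^\top\Sigma x}$ and
\[
f_\theta(x):=-\mu^\top x+\theta\kappa\,\sigma(x).
\]
By \eqref{eq:li}, the robust portfolio problem over a compact set $\mathcal X$ is $\min_{x\in\mathcal X}f_1(x)$. Suppose instead that we fix return vectors $R_1,\ldots,R_M$ with these moments and solve
\begin{equation}\label{eq:finite}
\min_{x\in\mathcal X}\ \hat f(x),\qquad\hat f(x):=\max_{1\le j\le M}\rho_\Phi(-R_j^\top x).
\end{equation}
The vector $L_j:=-\Sigma^{-1/2}(R_j-\mu)$ is isotropic. For $x\ne0$ and $u:=\Sigma^{1/2}x/\sigma(x)$,
\[
\rho_\Phi(-R_j^\top x)=-\mu^\top x+\sigma(x)\,\rho_\Phi(u^\top L_j).
\]
Hence $M_n(\theta)$ is exactly the least $M$ for which one can achieve $f_\theta\le\hat f\le f_1$ on $\R^n$, whatever $(\mu,\Sigma)$ may be. With such a family, and for every $\mathcal X$, a solution $\hat x$ of \eqref{eq:finite} satisfies $f_\theta(\hat x)\le\min_{\mathcal X}f_1$. It is therefore within $(1-\theta)\kappa\,\sigma(\hat x)$ of the robust optimum. For $\theta\le\theta^*$, the family can consist of a single elliptical distribution.

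Theorem \ref{thm:rate} also measures how conservative \eqref{eq:li} is. Let $\theta>\theta^*$, and let $u$ be uniform on the sphere. Whatever the true distribution of returns, the true risk loading is below $\theta$ times the worst-case loading, except for a fraction at most $V_n(\theta)$ of portfolios. This fraction is exponentially small.

One might hope to need fewer models by imposing a budget constraint, or by admitting all mixtures of the models as in \cite{ZF}. Neither changes the rate.

\begin{cor}\label{cor:mix}
Let $\widetilde M_n(\theta)$ be the least number of distributions with moments $(\mu,\Sigma)$ such that, for every $x$ with $\mathbf 1^\top x=1$, some mixture of them satisfies $\rho_\Phi(-R^\top x)\ge f_\theta(x)$. Given Assumption \ref{as}, all limit points of $\widetilde M_n(\theta)^{-2/n}$ lie between $\cN_\Phi(\theta+)$ and $\cN_\Phi(\theta-)$.
\end{cor}

\begin{proof}
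Since $\widetilde M_n\le M_n$, only a lower bound on $\widetilde M_n$ is needed. Let $\mathcal K$ be the set of centered laws on $\R$ with $m_2\le1$. It is compact in the Wasserstein distance $W_1$, and $\rho_\Phi$ is uniformly continuous on it by (F3). Fix $\delta\in(0,\theta)$. Choose $\eta>0$ such that $\rho_\Phi$ differs by at most $\delta\kappa$ between laws in $\mathcal K$ at distance at most $2\eta$. Partition $\mathcal K$ into $K$ Borel cells of diameter at most $\eta$.

Let $L_1,\ldots,L_M$ be the isotropic versions of an admissible family. For each $j$, partition the sphere into $K$ parts according to the cell that contains the law of $u^\top L_j$. Call a part small if its measure is below $1/(3MK)$. The small parts, over all $j$, have total measure at most $1/3$. The directions of portfolios with $\mathbf 1^\top x=1$ fill an open hemisphere. So one of these directions, say $u$, lies in no small part.

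Let $B_j$ be the part for $L_j$ that contains $u$. Apply Lemma \ref{lem:BL} to $L_j$ and $B_j$. We obtain a standardized $Z_j=X_j^\top L_j/\sqrt n$ with $\bN(Z_j)\ge(3MK)^{-2/n}$. The law of $X_j^\top L_j/|X_j|$ is a mixture of laws from one cell, so by convexity of $W_1$ it is within $\eta$ of the law of $u^\top L_j$. Multiplying by $|X_j|/\sqrt n$ moves it by at most $\E\big||X_j|^2/n-1\big|\le\sqrt{2/n}$, which is at most $\eta$ for large $n$.

By hypothesis, some mixture of the laws of $u^\top L_j$ has risk at least $\theta\kappa$. The mixture $Z$ of the $Z_j$ with the same weights is standardized and is within $2\eta$ of it. Thus $\rho_\Phi(Z)\ge(\theta-\delta)\kappa$, and by concavity of $\bN$,
\[
\cN_\Phi(\theta-\delta)\ge\bN(Z)\ge(3MK)^{-2/n}.
\]
Let $n\to\infty$ and then $\delta\downarrow0$.
\end{proof}

We close this section by comparing distributions with point scenarios. Choose $\phi\in\Phi$ with $\kappa_\phi=\kappa$. The function $\cN_\phi$ is concave and non-negative, and it equals $1$ at $c_0$. Therefore
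\[
\cN_\Phi(\theta)\ge\min\Big\{1,\frac{1-\theta}{1-c_0}\Big\}>1-\theta^2 .
\]
Each distribution in Theorem \ref{thm:rate} needs only $n+1$ atoms. So even the total number of atoms is exponentially smaller than the number $(1-\theta^2)^{-n/2+o(n)}$ of points required from the ellipsoid. The table gives rounded values from Theorem \ref{thm:cvar} for the $95\%$ CVaR.

\begin{center}
\begin{tabular}{l|cccc}
parameter $y$ & $t_0$ & $0$ & $-1$ & $-2$\\\hline
accuracy $\theta$ & $0.653$ & $0.760$ & $0.886$ & $0.946$\\
growth per asset, distributions & $1$ & $1.02$ & $1.20$ & $1.57$\\
growth per asset, points & $1.32$ & $1.54$ & $2.16$ & $3.08$
\end{tabular}
\end{center}

At $\theta=0.99$, Corollary \ref{cor:split} shows that the growth per asset is at least $3.54$ for the $95\%$ CVaR. It is at most $1.99$ for the proportional hazard measure with the same worst-case value.

\section{Concluding Remarks}

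We have determined the exponential rate of the number of distributions needed to realize a worst-case law invariant risk measure for all portfolios at once. One distribution always accounts for $63.6\%$ of the worst-case risk loading. Beyond the threshold $\theta^*$, the rate is given by a univariate entropy problem, and it separates risk measures that the closed form \eqref{eq:li} cannot tell apart.

Some questions are left open. Our lower bound on the number of distributions uses the compactness of $\Phi$, which excludes, for example, the mean plus upper semideviation of order two. The covering families are obtained by random rotations and are not explicit. Under a no short-sale constraint our upper bounds remain valid, but the exact rate may depend on $\Sigma$, and we have not determined it.

\end{document}
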